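# Escalation and Periodicity in Dynamic Resilient Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of the repeated jamming and recovery game of Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu. In this model, the players optimize one game at a time, store energy without limit, and act at most once per game. We fix a tie rule and assume that some attack is profitable. For every connected graph, we give an explicit necessary and sufficient condition for the existence of an equilibrium play whose blackouts grow geometrically, and we compute the growth factor. On every graph, this escalation occurs from all initial energies for a nonempty open set of parameters. It never occurs without a defender. We also show that, for all but countably many ratios of the dwell times and all attack costs outside a set of Hausdorff dimension zero, every play either escalates or is asymptotically periodic. In the consensus problem, escalation makes the disagreement unbounded under almost every constant disturbance, however small.

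## I. Introduction

Agents that coordinate over wireless links can be separated by jamming. Their tolerance to disturbances depends on how long a single outage can last. Some attack models bound the jamming time in every time window and thereby exclude long outages [1], [2]. If only the total effort since the initial time is bounded, the attacker can save. Cetinkaya, Ishii, and Hayakawa [3] showed that an attacker who deliberately waits can then drive a disturbed control system to arbitrarily large states.

Building on the protection and recovery game of [4], Nugraha *et al.* [5] introduced a model in which an attacker and a defender choose links and durations under such cumulative constraints. They analyzed the subgame perfect equilibrium of each two-stage game and bounded the time to approximate consensus without disturbances. A discrete-time rolling horizon variant, with conditions for consensus and clustering, appears in [6].

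The games of [5] are coupled through the energy left over, so their equilibria define a dynamical system. We ask what its orbits do. To our knowledge, this question has not been studied. One might expect the attacks to stay short, because the attacker places no value on future games. Without a defender, it does spend all its energy in every game.

A defender changes this. The threat of recovery makes the attacker stop early, and the unused energy accumulates until a long attack pays. In that attack the defender runs out of energy first and recharges during the remaining blackout. The attacker must then accumulate energy against this new stock. We find exactly when this feedback can produce geometric growth. In contrast to [3], the saving is unplanned and is caused by the defense.

We also describe the bounded orbits. The length of one blackout determines the next through a piecewise affine map. Its slopes can be arbitrarily large, yet we show that it contracts along every bounded orbit, if necessary in a square-root coordinate. Typical piecewise contractions are known to be asymptotically periodic [7]–[9]. Our thresholds move together with a single parameter, so we include a proof for this situation, adapting the covering method of [8], [9].

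Section II recalls the model, and Section III states the results on the game. Section IV treats consensus under disturbances, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

We use the model of [5]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ vertices. The generalized edge connectivity $\widehat\lambda$ of a connected graph is its edge connectivity. For a graph with $c+1\ge2$ components, it is $-c$. With $m$ edges attacked and $j\le m$ recovered, set
$$
\widehat\lambda_{\mathcal G}(m,j):=\min_{A\subseteq\mathcal E,\,|A|=m}\ \max_{D\subseteq A,\,|D|=j}\widehat\lambda\big((\mathcal V,(\mathcal E\setminus A)\cup D)\big).
$$

Write $h:=\gamma^{\mathrm A}>0$ and $g:=\gamma^{\mathrm D}>0$ for the dwell times. Each game opens with $h$ attack-free time units. The attacker then jams $m$ edges for a duration $\delta$. Starting $g$ time units into the attack, the defender may recover $j$ of them for a duration $\xi$. The next game begins when the attack ends. The utilities are
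$$
\begin{aligned}
U^{\mathrm A}&=-\widehat\lambda_{\mathcal G}(m,0)(\delta-\xi)-\widehat\lambda_{\mathcal G}(m,j)\xi-\beta^{\mathrm A}m\delta,\\
U^{\mathrm D}&=\widehat\lambda_{\mathcal G}(m,0)(\delta-\xi)+\widehat\lambda_{\mathcal G}(m,j)\xi-\beta^{\mathrm D}j\xi.
\end{aligned}
$$

Player $p\in\{\mathrm A,\mathrm D\}$ spends $\beta^p$ per edge and time unit. Its spending up to time $t$ may not exceed $\kappa^p+\rho^pt$, where $\kappa^p\ge0$ and $0<\rho^p<\beta^p$. Put
$$
r^p:=\frac{\rho^p}{\beta^p},\qquad u_m:=\frac{r^{\mathrm A}}{m-r^{\mathrm A}},\qquad v_j:=\frac{r^{\mathrm D}}{j-r^{\mathrm D}}.
$$
Let $\rho^{\mathrm A}a$ be the attacker's energy when the attack starts, and let $\rho^{\mathrm D}d$ be the defender's energy $g$ time units later. In terms of these *reserves*, the constraints are
$$
\delta\le u_ma,\qquad \xi\le\min\{v_jd,\ \max\{\delta-g,0\}\}. \tag{1}
$$
The reserves in the next game are
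$$
a'=a+\delta+h-\frac{m\delta}{r^{\mathrm A}},\qquad d'=d+\delta+h-\frac{j\xi}{r^{\mathrm D}}. \tag{2}
$$
Initially, $a=\kappa^{\mathrm A}/\rho^{\mathrm A}+h$ and $d=\kappa^{\mathrm D}/\rho^{\mathrm D}+g+h$. By (1) and (2), we always have $a\ge h$ and $d\ge g+h$. An attack with $\delta=u_ma$ is *exhaustive* and gives $a'=h$.

Each game is solved by backward induction, with the attacker moving first. Ties go to more edges, as in [5], and any remaining tie goes to the longer duration. An action of zero duration counts as using no edges. The resulting sequence $(m_k,\delta_k,j_k,\xi_k)_{k\ge1}$ is a *play*. It is *bounded* if $\sup_k\delta_k<\infty$. It is *asymptotically periodic* if $(m_k,\delta_k,j_k)$ is eventually periodic and $\xi_k$ approaches a periodic sequence exponentially fast.

Finally, let
$$
c_m:=-\widehat\lambda_{\mathcal G}(m,0),\qquad \pi_m:=c_m-\beta^{\mathrm A}m,\qquad \mathcal M:=\{m:\pi_m>0\}.
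$$
We assume throughout that $\mathcal M\ne\emptyset$, since otherwise no attack has positive utility. The attacker then uses some $m\in\mathcal M$ in every game, jamming edges whose removal leaves $c_m+1$ components. On $\mathcal M$, the sequence $c_m$ is nondecreasing and $1\le c_m\le m$.

## III. Game Analysis

### A. Brief Summary of the Results

Call $m$ *defended* if $\beta^{\mathrm D}\le1+1/c_m$. After finitely many games, only two kinds of outcome occur.

- In a **raid**, there is no recovery. The attack lasts $\min\{g,u_ma\}$ if $m$ is defended and $u_ma$ otherwise.
- In a **siege**, $m$ is defended and the attack is exhaustive. The defender reconnects the graph with $c_m$ edges until its energy runs out. A *blackout* of length $z:=u_ma-g-v_{c_m}d>0$ follows.

Raids correspond to Combined Strategies 2a and 2b of [5], and sieges to Combined Strategy 3.

For $m\in\mathcal M$, define
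$$
\theta_m:=\frac{c_m+1}{\pi_m},\qquad \chi_m:=\frac{u_m}{\theta_mv_{c_m}}.
$$
Let $m_0$ be the largest maximizer of $\pi_m$, let $m_*$ be the smallest maximizer of $\chi_m$, and put $\chi:=\chi_{m_*}$. The raid $(m_0,g)$ changes the two reserves by
$$
P:=h-g/u_{m_0},\qquad Q:=g+h.
$$
The long-run behavior is governed by
$$
\omega:=\frac{u_{m_*}P}{Q},\qquad \Gamma:=\frac{\chi P}{Q},\qquad \Lambda:=\Big(1-\frac1{\theta_{m_*}}\Big)\omega. \tag{3}
$$
The inequality $\Gamma>1$ means that repeated raids bring the attacker closer to a profitable siege. The number $\Lambda$ is the blackout time gained per unit of time spent raiding. Table I summarizes the regimes.

**Table I. Long-run regimes when every $m\in\mathcal M$ is defended**

| Condition | Behavior |
|---|---|
| $\Gamma\le1$ | Every play is bounded |
| $1<\Gamma<1+\Lambda$ | Unbounded plays exist; their blackouts grow with ratio $\Lambda/(\Gamma-1)$ |
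| $\Gamma=1+\Lambda>1$ | Blackouts grow at most linearly in their index |
| $\Gamma>1+\Lambda$ | Every play is bounded |

### B. Long-Run Equilibrium Analysis

We first determine the defender's response.

**Lemma 3.1.** *Backward induction has a solution in every game. Let $m\in\mathcal M$, $c=c_m$, and $s=\delta-g>0$.*

1. *If $m$ is not defended, there is no recovery.*
2. *If $m$ is defended and $s\le v_cd$, the attacker receives less than $\pi_mg$.*
3. *If $m$ is defended, $s>v_cd$, and $(c-1)s\le d$, the response is $(j,\xi)=(c,v_cd)$.*

The restriction $(c-1)s\le d$ rules out partial recoveries. It eventually holds automatically.

**Lemma 3.2.** *Every play enters the region $a\le d$ and remains there. In this region, the attacker selects the best among the raids, valued at $\pi_m\delta$, and the sieges at defended $m$ with $u_ma>g$, valued at*
$$
S_m:=\pi_mu_ma-(c_m+1)v_{c_m}d=(c_m+1)v_{c_m}(\chi_ma-d). \tag{4}
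$$
*A selected siege leads to $(a',d')=(h,z+Q)$ and satisfies*
$$
d<\chi_ma,\qquad z\ge\Big(1-\frac1{\theta_m}\Big)(u_ma-g),\qquad z>\frac{v_{c_m}d}{c_m}. \tag{5}
$$
*If all elements of $\mathcal M$ are defended, it also satisfies $m\le m_*$.*

From now on, we number only the sieges in this region. Let $z_i$ be the length of the $i$th blackout and $t_i$ its end time. A play *escalates* with factor $\mu>1$ if it has infinitely many sieges and $z_i=C\mu^i+O(1)$ for some $C>0$.

With the intervening actions fixed, $z_{i+1}$ is an affine function of $z_i$ with slope $-v_{c_m}$. Although $v_1$ can be arbitrarily large, the following estimate holds.

**Lemma 3.3.** *Consider a bounded play with infinitely many sieges, and let siege $i+1$ use $m$ edges. If $r^{\mathrm D}<1/2$, then $v_{c_m}\le v_1<1$. If $r^{\mathrm D}\ge1/2$, then*
$$
v_{c_m}\le\sqrt{r^{\mathrm D}z_{i+1}/z_i}.
$$

We now state the main result.

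**Theorem 3.4.** *An escalating play exists for some initial energies if and only if every $m\in\mathcal M$ is defended and*
$$
1<\Gamma<1+\Lambda. \tag{6}
$$
*More precisely:*

1. *If some $m\in\mathcal M$ is not defended, or $\Gamma\le1$, or $\Gamma>1+\Lambda$, then every play is bounded.*
2. *If every $m\in\mathcal M$ is defended and (6) holds, then every unbounded play escalates, with*
$$
\mu=\frac{\Lambda}{\Gamma-1},\qquad \lim_{i\to\infty}\frac{z_i}{t_i}=\zeta:=\frac{1+\Lambda-\Gamma}{1+\omega}. \tag{7}
$$
*There is a constant $K$, independent of the initial energies, such that the play escalates whenever $\kappa^{\mathrm D}\ge K(1+\kappa^{\mathrm A})$.*
3. *In the remaining case, $z_i=O(i)$.*

Thus each blackout of an escalating play asymptotically occupies a fixed fraction of all the time elapsed. Moreover, a large initial stock for the *defender* is enough to trigger escalation. No choice of graph excludes the phenomenon.

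**Corollary 3.5.** *Let $\mathcal G$ be any connected graph, and let $\beta^{\mathrm D}\le1$.*

1. *Suppose that $P>0$, and vary only $\rho^{\mathrm D}$. There are $0<r_1<r_2<r_3<r^{\mathrm A}$ such that all plays are bounded for $r^{\mathrm D}<r_1$ and for $r^{\mathrm D}\ge r_3$, while (6) holds for $r_2<r^{\mathrm D}<r_3$. Furthermore, $\mu\to\infty$ as $r^{\mathrm D}\uparrow r_3$.*
2. *The play escalates from all initial energies if*
$$
\Gamma>1,\qquad (1+\Lambda-\Gamma)Q>(1+\chi/u_{m_0})g. \tag{8}
$$
*These inequalities hold on a nonempty open set of parameters $(\beta^{\mathrm A},\beta^{\mathrm D},\rho^{\mathrm A},\rho^{\mathrm D},g,h)$.*

For typical parameters, periodicity is the only alternative to escalation.

**Theorem 3.6.** *Fix $\mathcal G$, $r^{\mathrm A}$, $r^{\mathrm D}$, and $\beta^{\mathrm D}$. Fix dwell times with $h/g$ outside a countable set depending only on $\mathcal G$ and $r^{\mathrm A}$. Let $\beta^{\mathrm A}$ range over the values with $\mathcal M\neq\emptyset$, with $\rho^{\mathrm A}=r^{\mathrm A}\beta^{\mathrm A}$. For all $\beta^{\mathrm A}$ outside a set of Hausdorff dimension zero, and for all initial energies, the play either escalates or is asymptotically periodic.*

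For two agents, we can also settle the boundary case and list the cycles.

**Proposition 3.7.** *Let $n=2$, $\beta^{\mathrm A}<1$, $\beta^{\mathrm D}\le2$, and $\Gamma>1$. Put $\mu=\Lambda/(\Gamma-1)$ and $y_i=z_i/(Q(\Gamma-1))$. Siege $i+1$ occurs $N_i=\lceil y_i\rceil$ games after siege $i$, and*
$$
y_{i+1}=\mu N_i+v_1(N_i-y_i). \tag{9}
$$

1. *If $\mu<1$, every play is asymptotically periodic and $N_i$ is eventually constant. The possible constants are exactly the integers $1\le N<(1+v_1)/(1-\mu)$.*
2. *If $\mu=1$, then $y_i$ is constant when $y_1$ is an integer. Otherwise, $N_{i+1}=N_i+1$ for all $i$.*
3. *If $\mu>1$, every play escalates.*

### C. Discussion on the Model

Escalation relies on unlimited storage and on the rule that the defender cannot resume recovery within a game. Energy received during a blackout can therefore serve only to deter the next siege. We make no claim about players who plan over several games.

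For general graphs, Theorem 3.4 does not decide boundedness on the boundary $\Gamma=1+\Lambda$. It also does not identify all escalating initial energies when (6) holds but (8) fails.

## IV. Application to Consensus Problem

Let $L(t)$ be the Laplacian of the communication graph at time $t$. Consider
$$
\dot x(t)=-L(t)x(t)+w(t),\qquad x(0)=x_0,
$$
where $w$ is a bounded measurable disturbance. Disagreement is measured by $V(x):=\max_ix_i-\min_ix_i$. For $w=0$, approximate consensus is reached in every play [5].

As in [5], let $\underline p:=\max_j\min_i(e^{-hL})_{ij}\in(0,1)$, where $L$ is the Laplacian of $\mathcal G$. For $w\in\mathbb R^n$, let $\bar w_S$ be its mean over $S$, and put
$$
\nu(w):=\min_{\emptyset\ne S\subsetneq\mathcal V}|\bar w_S-\bar w_{\mathcal V\setminus S}|.
$$
This number is positive outside finitely many hyperplanes. The next statement applies the known connection between robust consensus and uniform joint connectivity [10] to our plays.

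**Proposition 4.1.** *If the play is bounded and $T:=h+\sup_k\delta_k$, then*
$$
V(x(t))\le(1-\underline p)^{\lfloor t/T\rfloor}V(x_0)+2T(1+1/\underline p)\|w\|_\infty.
$$
*If the play is unbounded and $w$ is constant with $\nu(w)>0$, then $V(x(t))$ is unbounded for every $x_0$. If, in addition, the play escalates, then*
$$
\limsup_{t\to\infty}\frac{V(x(t))}{t}\ge\frac{\zeta\,\nu(w)}2.
$$

When $\beta^{\mathrm D}>2$, the defender never acts, and Theorem 3.4 makes every play bounded. Hence, on every connected graph, there is an attacker for which adding a suitable defender turns bounded disagreement into unbounded disagreement.

## V. Numerical Example

Take the four-agent graph of [5], which is the complete graph with one edge removed. It has $(c_2,c_3,c_4,c_5)=(1,1,2,3)$. From the first example there, we keep $\beta^{\mathrm A}=0.4$, $\rho^{\mathrm A}=0.3$, $\kappa^{\mathrm A}=0.5$, $\beta^{\mathrm D}=0.6$, and $\kappa^{\mathrm D}=1$. We change the dwell times to $h=0.97$ and $g=0.03$.

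Then $\mathcal M=\{2,4,5\}$ and $m_0=m_*=5$. Since $m=5$ also maximizes $\pi_mu_m$ and minimizes $(c_m+1)v_{c_m}$, every siege uses five edges. We obtain
$$
\omega=\frac{12}{85},\qquad \Lambda=\frac9{85},\qquad \Gamma=\frac{3(3-r^{\mathrm D})}{85\,r^{\mathrm D}}.
$$
Condition (6) becomes $9/97<r^{\mathrm D}<9/88$.

Without a defender, every attack after the first lasts $u_5h\approx0.171$. With $\rho^{\mathrm D}=0.1$, we have $\chi<1$, there is no siege, and every attack lasts $0.03$.

With $\rho^{\mathrm D}=0.06$, we have $\mu=9/2$ and $\zeta=7/97$. After a blackout of length $z$, the next siege comes $N=\lceil85z/2\rceil$ games later, and its blackout has length $12N/85-(z+N)/29\ge9z/2$. Table II lists the first values.

**Table II. Blackouts for $\rho^{\mathrm D}=0.06$**

| $i$ | Games since the previous siege or the start | $z_i$ | $t_i$ | $z_i/t_i$ |
|---|---|---|---|---|
| 1 | 618 | 65.7 | 705.5 | 0.093 |
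| 2 | 2791 | 295.5 | 3890.6 | 0.076 |
| 3 | 12560 | 1329.9 | 18223.7 | 0.073 |
| 4 | 56521 | 5984.6 | 82724.2 | 0.072 |

## VI. Conclusion

We have characterized, for every connected graph, when the equilibrium play of the game in [5] can escalate. The criterion and the growth factor depend on the graph only through the numbers $c_m$. For typical parameters, all other plays are asymptotically periodic. A defender that almost deters long attacks can be worse for disturbed consensus than no defender. It would be useful to know which changes to the recovery rule remove this effect.

## Appendix A: Proof of Lemma 3.1

Write $r=r^{\mathrm D}$, $\beta=\beta^{\mathrm D}$, and $q_j=\widehat\lambda_{\mathcal G}(m,j)+c$. We claim that
$$
q_j=j\quad(j<c),\qquad q_c=c+1,\qquad q_j\le j+1\quad(j>c). \tag{10}
$$
Every attack on $m$ edges leaves at most $c+1$ components. Since $\mathcal G$ is connected, the defender can merge two components with each recovered edge until one remains. This gives the lower bounds.

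For the upper bounds, take an attack leaving $c+1$ components. Each recovered edge reduces their number by at most one. If $j$ recovered edges give edge connectivity $k\ge1$, deleting any $k-1$ of them leaves a connected graph. Hence $j-k+1\ge c$, which proves (10).

Put $\phi_j=q_j-\beta j$. A response $(j,\xi)$ gains $R=\phi_j\xi$ for the defender and costs the attacker $H=q_j\xi$. By (10), $q_j\le j(c+1)/c$ for $j\ge1$, with equality only at $j=c$. This proves 1). If $\beta=1+1/c$, the tie rule gives the response $(c,\min\{s,v_cd\})$, and 2) and 3) follow. Assume from now on that $\phi_c>0$.

The same inequality gives $R\le H\phi_c/(c+1)$. If $s\le v_cd$, an optimal response has $R\ge\phi_cs$. Thus $H\ge(c+1)s>\pi_ms$, which proves 2).

Now let $s\ge v_cd$. No $j>c$ is optimal, because
$$
\phi_jv_j\le r\,\frac{1+1/j-\beta}{1-r/j}<r\,\frac{1+1/c-\beta}{1-r/c}=\phi_cv_c.
$$
A response with $1\le j<c$ gains $(1-\beta)j\xi$, so it matters only if $\beta<1$. The energy constraint reads $j\xi\le r(d+\xi)$. Using $\xi\le s\le d/(c-1)$ and $\xi\le j\xi$, respectively, we get
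$$
j\xi\le rd\,\min\Big\{\frac c{c-1},\frac1{1-r}\Big\}\le rd\,\frac{c+1}{c-r}=(c+1)v_cd.
$$
The second inequality holds because $(c+1)/(c-r)$ is the mediant of the two fractions. Since $(1-\beta)(c+1)<\phi_c$, statement 3) follows.

It remains to show that the attacker's maximum is attained. By 1) and 2), only defended $m$ and $s\ge v_cd$ need attention. There the response is $(c,v_cd)$ unless $\beta<1$ and the best gain $R_<(s)$ from fewer than $c$ edges exceeds $\phi_cv_cd$. In that case, $H=R_<(s)/(1-\beta)>(c+1)v_cd$. As $R_<$ is continuous, $H$ is lower semicontinuous in $s$. The attacker's utility therefore attains its maximum. ∎

## Appendix B: Proof of Lemma 3.2

An exhaustive attack gives $a'=h<d'$. Consider an equilibrium attack that is not exhaustive. Then $m$ is defended and $\delta\ge g$, since otherwise a longer attack is better.

If $\delta=g$, then (2) shows that $a-d$ decreases by more than $g$. If $s=\delta-g>0$, Lemma 3.1 gives $s>v_cd$, where $c=c_m$. It also gives $(c-1)s\ge d$, since otherwise a slightly longer attack is better. Consequently,
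$$
j\xi/r^{\mathrm D}\le d+s\le cs,\qquad m\delta/r^{\mathrm A}>c(s+g),
$$
and $a-d$ again decreases by more than $g$. This proves that the region $a\le d$ is reached and is invariant.

In this region, $(c-1)s\le(m-1)u_ma<a\le d$ for every feasible attack. Lemma 3.1 then leaves only raids and sieges. A value $S_m$ can be maximal only if $S_m\ge\pi_mg$, that is,
$$
u_ma-g\ge\theta_mv_cd.
$$
Since $\theta_m>1+1/c$, such an attack is indeed a siege and satisfies (5). The next state follows from (2).

Finally, let $m>m_*$. If $c_m=c_{m_*}$, then $\pi_mu_m<\pi_{m_*}u_{m_*}$, so $S_m<S_{m_*}$. If $c_m>c_{m_*}$, note that $(c+1)v_c$ is strictly decreasing in $c$ and that $\chi_m\le\chi$. By (4), $S_m<S_{m_*}$ whenever $S_m>0$. ∎

## Appendix C: Proof of Lemma 3.3

Write $r=r^{\mathrm D}$ and $c=c_m$. The case $r<1/2$ is immediate, so let $r\ge1/2$.

For $m\ge2$, we have $\pi_m<c$ and $u_m<1/(m-1)$. Hence
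$$
r\chi_m<\frac{c(c-r)}{(c+1)(m-1)}\le1.
$$
The last inequality is clear for $c=1$. For $c\ge2$, it follows from $m\ge c$ and $cr\ge1$.

Suppose that $1\in\mathcal M$ and $r\chi_1>1$. Since sieges occur, $\beta^{\mathrm D}\le2$, so $m=1$ is defended. By (4), every siege then uses one edge. Now (5) gives $z_{i+1}>v_1d\ge z_i+Q$, which contradicts boundedness. Thus $r\chi_m\le1$ for all $m\in\mathcal M$.

In the game after siege $i$, we have $d-a=z_i+g$, and raids increase $d-a$. At siege $i+1$, (5) therefore gives $z_i<d-a<(1-r)d$ and $z_{i+1}>v_cd/c$. Hence
$$
\frac{v_c^2z_i}{z_{i+1}}<c(1-r)v_c=r\,\frac{c-cr}{c-r}\le r. \qquad ∎
$$

## Appendix D: Proof of Theorem 3.4

By Lemma 3.2, we may assume that $a\le d$.

(i) Suppose that some $m'\in\mathcal M$ is not defended. A non-exhaustive action is worth at most $\pi_{m_0}g$. It is therefore selected only if $\pi_{m'}u_{m'}a\le\pi_{m_0}g$. Thus $a$ is bounded, and so is the play.

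From now on, every $m\in\mathcal M$ is defended. When $u_{m_0}a\ge g$, the only raid that can be selected is $(m_0,g)$.

(ii) If $P\le0$, it follows that $a'\le\max\{a,\ g/u_{m_0}+h\}$, and the play is bounded.

Assume henceforth that $P>0$. Then $a\ge h>g/u_{m_0}$, so every selected raid is $(m_0,g)$. In the $N$th game after a blackout of length $z$, up to and including the next siege, we have
$$
a=NP+g/u_{m_0},\qquad d=z+NQ. \tag{11}
$$

(iii) If $\Gamma\le1$, a raid increases none of the values $S_m$, while the value of the best raid is constant. Thus one raid is followed only by raids. Every siege except possibly the first then has $a=h$, and the play is bounded.

(iv) Let $\Gamma>1$, and put $\mu=\Lambda/(\Gamma-1)$ and $e=\chi a-d$. Each raid increases $e$ by $Q(\Gamma-1)$. A siege requires $e>0$, and one is forced when
$$
e>e_0:=\frac{\pi_{m_0}g}{(c_{m_*}+1)v_{c_{m_*}}}.
$$
Hence there are infinitely many sieges.

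After a sufficiently long blackout $z$, the next game has $e\le0$. The next siege therefore has $0<e\le e_0+Q(\Gamma-1)$. By (11), at that siege
$$
NQ=\frac z{\Gamma-1}+O(1),\qquad d=\chi a+O(1).
$$
Here and below, these error bounds do not depend on $z$ or on the initial energies. For $m<m_*$ we have $\chi_m<\chi$, so $S_m<0$ when $z$ is large. Lemma 3.2 excludes $m>m_*$. The siege thus uses $m_*$, and its blackout has length
$$
(u_{m_*}-v_{c_{m_*}}\chi)a+O(1)=\Lambda NQ+O(1).
$$
For bounded $z$, both $N$ and the next blackout are bounded. There is therefore a constant $B$ such that
$$
|z_{i+1}-\mu z_i|\le B\quad\text{for all } i. \tag{12}
$$
By (5), the play is bounded exactly when $(z_i)$ is bounded. Taking $\mu<1$ and $\mu=1$ in (12) completes the proofs of 1) and 3).

(v) Let $\mu>1$. By (12), $z_i\mu^{-i}$ converges to some $C\ge0$, and
$$
|z_i-C\mu^i|\le B/(\mu-1).
$$
The play is bounded if $C=0$ and escalates otherwise. In the latter case,
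$$
t_{i+1}-t_i=(N-1)Q+h+u_{m_*}a=\frac{1+\omega}{\Lambda}z_{i+1}+O(1)
$$
for large $i$. Summation gives $t_i=\frac{1+\omega}{\Lambda}\frac{\mu}{\mu-1}z_i+O(i)$, which proves (7).

Finally, let $\kappa^{\mathrm D}\ge K(1+\kappa^{\mathrm A})$ with $K$ large. The play starts in the region $a\le d$, and $d$ increases until the first siege. By (5), $z_1>B/(\mu-1)$, and hence $C>0$. ∎

## Appendix E: Proof of Corollary 3.5

Since $\beta^{\mathrm D}\le1$, every $m\in\mathcal M$ is defended.

1) As a function of $r^{\mathrm D}$, the number $\chi$ is continuous and strictly decreasing, and it tends to infinity at zero. At $r^{\mathrm D}=r^{\mathrm A}$, we have $v_{c_m}\ge u_m$ and hence $\chi<1$. Since $0<P/Q<1$, there is a unique $r_3<r^{\mathrm A}$ at which $\Gamma=1$. The number $\Lambda$ depends on $r^{\mathrm D}$ only through $m_*$, so it takes finitely many positive values. The claims now follow from Theorem 3.4.

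2) The quantity
$$
\eta_m:=\Big(1-\frac1{\theta_m}\Big)u_m=\frac{r^{\mathrm A}(1+\beta^{\mathrm A}m)}{(c_m+1)(m-r^{\mathrm A})}
$$
decreases in $m$, and every siege has $m\le m_*$. Thus (5) and (11) give
$$
z_{i+1}\ge\Lambda NQ-g,\qquad z_i<NQ(\Gamma-1)+\chi g/u_{m_0}.
$$
Under (8), $z_{i+1}-z_i$ is bounded below by a positive constant. The play is unbounded, so it escalates.

To satisfy (8), choose $\beta^{\mathrm A}<1/|\mathcal E|$ and $\beta^{\mathrm D}<1$. Then $\mathcal M=\{m:c_m\ge1\}$, $m_0=|\mathcal E|$, and $\Lambda\ge\eta_{|\mathcal E|}P/Q$ whenever $P>0$. Choose $r^{\mathrm D}$ with $1<\chi<1+\eta_{|\mathcal E|}$. Since $P/Q\to1$ as $g\to0$, the inequalities (8) hold for small $g$, even with $\Lambda$ replaced by this lower bound. They are then strict inequalities between continuous functions of the parameters, so they hold on an open set. ∎

## Appendix F: Proof of Theorem 3.6

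Write $b=\beta^{\mathrm A}$, and work in the region $a\le d$. Among the candidates in Lemma 3.2, we include all $m$ with $c_m\ge1$. The added candidates have nonpositive values and are never selected. The candidate list and the update (2) are now independent of $b$.

(i) *Excluded parameters.* After the first exhaustive attack, $a$ always has the form
$$
kh-g\sum_mk_m/u_m,\qquad k\ge1,\quad k_m\ge0\ \text{ integers}.
$$
Exclude the countably many ratios $h/g$ for which such a number satisfies $m'u_{m'}a=mg$ for some $m,m'$. Since $mu_m$ is strictly decreasing, distinct candidates at such a reserve have distinct products $m\delta$. The difference of their values therefore has a nonzero coefficient of $b$.

Discard the finitely many $b$ for which two of the numbers $\pi_m$ coincide. Also discard those for which $\Gamma=1+\Lambda>1$. There are finitely many of these, because for fixed $m_0,m_*$ with $P>0$,
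$$
\Gamma-\Lambda=\omega\Big(\frac{1+1/v_{c_{m_*}}}{\theta_{m_*}}-1\Big)
$$
is strictly decreasing in $b$. By Theorem 3.4, it remains to treat bounded plays.

(ii) *Finitely many sieges.* Eventually the action is the best raid, which is a function of $a$ alone. If two of these raids are exhaustive, the play is eventually periodic. Otherwise, eventually $\delta=g$ in every game.

There is an $\varepsilon>0$ such that two such games whose reserves $a$ differ by less than $\varepsilon$ use the same $m$. Indeed, suppose that they use $m$ and $m'$ with $\pi_{m'}>\pi_m$. In the first game, the raid at $m'$ is worth at least $\pi_{m'}(g-u_{m'}\varepsilon)$. For small $\varepsilon$ this exceeds $\pi_mg$, a contradiction.

If $a\to\infty$, the action is eventually $(m_0,g)$. If not, two late reserves differ by less than $\varepsilon$. Equal actions preserve their difference, so the actions are eventually periodic.

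(iii) *The return map.* Consider a bounded play with infinitely many sieges. By (5), $d$ is bounded at sieges, and it increases during raids. Hence $a\le d\le\bar d$ for some integer $\bar d$. A countable union of sets of dimension zero has dimension zero, so we may fix $\bar d$. Call such plays *admissible*. Their blackout lengths lie in
$$
J=[\underline z,\bar d],\qquad \underline z:=Qv_{n-1}/(n-1).
$$

Consecutive sieges are at most $\bar d/h$ games apart. Thus finitely many *patterns* of attacks can lead from one siege to the next. Along a fixed pattern, each $a$ is a constant, and each $d$ is $z$ plus a constant. The pattern therefore gives an affine map $z_i\mapsto z_{i+1}$ with slope $-v_{c_m}$, independent of $b$.

The selected pattern is determined by the signs of finitely many value differences. By (i), each is affine in $(z,b)$ with a nonzero coefficient of $b$. Discard the zeros of those that do not involve $z$. On each remaining interval of $b$, the pattern is determined by the signs of
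$$
z-\psi(b),\qquad \psi\in\Psi,
$$
where $\Psi$ is a finite set of nonconstant affine functions.

For a word $\sigma$ of $k$ patterns, let $f_\sigma$ be the composed map. If $\sigma$ occurs in an admissible play, the bounds of Lemma 3.3 telescope to
$$
|f_\sigma'|\le C\alpha^k,\qquad C:=\sqrt{\bar d/\underline z}\ge1. \tag{13}
$$
Here $\alpha=v_1$ if $r^{\mathrm D}<1/2$, and $\alpha=\sqrt{r^{\mathrm D}}$ otherwise. In both cases $\alpha<1$.

(iv) *Plays that avoid the thresholds.* Suppose that $(z_i)$ eventually stays at distance at least $\varepsilon>0$ from every $\psi(b)$. Choose large $i<i'$ with $|z_i-z_{i'}|<\varepsilon/C$. By induction and (13), the patterns following $z_{i+k}$ and $z_{i'+k}$ agree for all $k\ge0$, and
$$
|z_{i+k}-z_{i'+k}|<\varepsilon\alpha^k.
$$
Since $\xi=\delta-g-z$ in a siege, the play is asymptotically periodic.

(v) *The remaining parameters.* Let $\mathcal B$ be the set of $b$ for which the blackout lengths of some admissible play accumulate at some $\psi(b)$. Fix $\ell\ge1$, and let $\Psi_\ell$ be the finite set of affine functions $f_\sigma^{-1}\circ\psi$, with $\psi\in\Psi$ and $\sigma$ any word of length less than $\ell$. The signs of $z-\varphi(b)$, for $\varphi\in\Psi_\ell$, determine the next $\ell$ patterns.

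All but finitely many $b$ lie in an open interval $U$ on which the ranges of distinct members of $\Psi_\ell$ are more than some $\varepsilon>0$ apart. Let $b$ range over $U$, and let $z$ range over an interval of length at most $\varepsilon$. Then at most one of these signs varies, so at most three words of length $\ell$ can follow.

Let $\mathcal W_k$ be the set of words of length $k$ occurring in admissible plays with $b\in U$. For large $k$, (13) shows that $f_\sigma(J)$ has length at most $\varepsilon$ for every $\sigma\in\mathcal W_k$. Hence $|\mathcal W_{k+\ell}|\le3|\mathcal W_k|$, and $|\mathcal W_k|=O(3^{k/\ell})$.

If $b\in\mathcal B\cap U$, then for each $k$ some $\psi(b)$ lies in the closed set $\bigcup_{\sigma\in\mathcal W_k}f_\sigma(J)$. Since every $\psi$ is nonconstant, $\mathcal B\cap U$ is covered by $O(3^{k/\ell})$ intervals of length $O(\alpha^k)$. Countably many intervals $U$ suffice, so
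$$
\dim_{\mathrm H}\mathcal B\le\frac{\ln3}{\ell\ln(1/\alpha)}.
$$
Letting $\ell\to\infty$ completes the proof. ∎

## Appendix G: Proof of Proposition 3.7

Write $v=v_1$. By (11), $u_1a-g=\omega QN$. A siege is selected exactly when $\omega QN\ge\theta_1v(z+NQ)$, that is, when $N\ge z/(Q(\Gamma-1))$. The identity $\omega=\Lambda+v\Gamma$ then gives (9). Since $\theta_1>2$,
$$
\mu=(\theta_1-1)v\,\frac{\Gamma}{\Gamma-1}>v.
$$

If $\mu>1$, then $y_{i+1}\ge\mu y_i$, and Theorem 3.4 gives 3). If $\mu=1$, integers are fixed by (9), and $(N-1,N)$ is mapped into $(N,N+1)$. This gives 2).

Let $\mu<1$, so that $(y_i)$ is bounded. The image of $(N-1,N]$ is $[\mu N,\mu N+v)$. For an integer $k$, an upward crossing $y_i\le k<y_{i+1}$ requires $\mu k+v>k$. A downward crossing $y_{i+1}\le k<y_i$ requires $\mu(k+1)\le k$. These conditions are incompatible because $v<\mu$. Each integer is therefore crossed at most once, and $N_i$ is eventually a constant $N$.

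From then on, $y_i$ converges to $(\mu+v)N/(1+v)$, alternating around this point unless it equals it. Thus the point lies in $(N-1,N]$, which means $N<(1+v)/(1-\mu)$. Conversely, for each such $N$ the point is fixed by (9). It is realized by starting from the corresponding state $(h,z+Q)$. ∎

## Appendix H: Proof of Proposition 4.1

The function $V$ is a seminorm that stochastic matrices do not increase. The stochastic matrix $e^{-hL}$ has a column with all entries at least $\underline p$, so it contracts $V$ by the factor $1-\underline p$. Also, $V(w(t))\le2\|w\|_\infty$.

Let $V_k$ be the disagreement at the start of game $k$ in a bounded play. Variation of constants gives
$$
V_{k+1}\le(1-\underline p)V_k+2T\|w\|_\infty.
$$
Within a game, $V$ increases by at most $2T\|w\|_\infty$. At least $\lfloor t/T\rfloor$ games are complete at time $t$, and the first bound follows.

In an unbounded play, every $m\in\mathcal M$ is defended by Theorem 3.4. Raids then last at most $g$, so (5) shows that $(z_i)$ is unbounded. Let $S$ be a component of the graph during blackout $i$. Throughout that blackout,
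$$
\frac{\mathrm d}{\mathrm dt}\big(\bar x_S-\bar x_{\mathcal V\setminus S}\big)=\bar w_S-\bar w_{\mathcal V\setminus S}.
$$
Hence $V(x(t))\ge\nu(w)z_i/2$ at one of the two times $t_i-z_i$ and $t_i$. This proves unboundedness, and (7) gives the last claim. ∎
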